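\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Cov}{\mathcal{C}(\mathcal{H})}
\newcommand{\Ptwo}{\mathcal{P}_2}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Srm}{\mathrm{S}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\kk}{\mathsf{k}}

\title{Sharp bounds and convergence criteria for the Sinkhorn divergence
in Gaussian, log-concave and RKHS settings}
\author{Claude}
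\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the size of the 2-Sinkhorn divergence $\Srm^\ep$ between Gaussian measures on a separable Hilbert space, and the convergence that it defines. Our first main result is an {\it entropic Powers--St{\o}rmer inequality}: the divergence between $\Nc(0,A)$ and $\Nc(0,B)$ is at most that between $\Nc(0,|A-B|)$ and $\delta_0$. This is the best possible bound in terms of $A-B$. It gives $\Srm^\ep\le\|A-B\|_{\HS}^2/\ep$ with the optimal constant, whereas the previous bound was of first order in $\|A-B\|_{\HS}$. We then compute the divergence up to a factor of $2$, uniformly in the dimension, the covariance operators and $\ep\ge0$. Hilbert-Schmidt convergence of the covariance operators, known to be sufficient for the convergence of centered Gaussian measures, is therefore also {\it necessary}. We extend this characterization to all log-concave measures and show that it fails for general measures. In the reproducing kernel Hilbert space (RKHS) setting, the dimension-independent rate for empirical Gaussian measures improves from $n^{-1/2}$ to $n^{-1}$. For Gaussian samples we find the expected error up to absolute constants for every covariance operator, sample size and $\ep\ge 0$. This includes the exact 2-Wasserstein distance in infinite dimensions.
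\end{abstract}

\section{Introduction}

This work is concerned with quantitative estimates for the Sinkhorn divergence with quadratic cost on a Hilbert space. Its starting point is the main theorem of Minh \cite[Theorem 2]{Minh21}, according to which, for covariance operators $A,B$ and $\ep>0$,
\begin{equation}\label{eq:minh}
\Srm^\ep[\Nc(0,A),\Nc(0,B)]\le\frac3\ep\,[\|A\|_{\HS}+\|B\|_{\HS}]\,\|A-B\|_{\HS}.
\end{equation}
Convergence of centered Gaussian measures in the 2-Wasserstein distance amounts to trace norm convergence of their covariance operators \cite{MPZ}. Minh deduced from \eqref{eq:minh} that, in infinite dimensions, Sinkhorn convergence is strictly weaker. He also obtained sample complexity bounds of order $(1+\ep^{-1})n^{-1/2}$ in the RKHS setting, and in \cite{Minh22} applied these results to Gaussian processes.

Inequality \eqref{eq:minh} leaves several questions open. Its right side vanishes to first order at $A=B$, while a smooth divergence vanishes to second order. It gives no necessary condition for convergence. It degenerates as $\ep\to0$, and the sample complexity of the infinite-dimensional Wasserstein distance is left open in \cite[Section 4.3]{Minh21}. Finally, its proof rests on a closed form expression and so is limited to Gaussian measures.

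The closest later result that we know of is local and finite-dimensional. Brugnerotto, Lavenant and Zhang \cite{BLZ} computed the Hessian on the diagonal of the Sinkhorn divergence between Gaussian measures on $\R^d$, extending the case $d=1$ in \cite{LLMST}. Other recent work on the Gaussian case treats optimal couplings and the entropic bias on Hilbert space \cite{Yun}, and gradient flows on $\R^d$ \cite{HL}. For general measures, the Sinkhorn divergence metrizes weak convergence on compact spaces \cite{Feydy}. Empirical measures on a compact subset of $\R^d$ converge in it at rate $n^{-1}$, with dimension-dependent constants \cite{dBGLN}. Limit laws for the exact distance between empirical Gaussian measures on $\R^d$ are given in \cite{RMS}. The estimates below are global and independent of the dimension.

{\bf Contributions of this work}
\begin{enumerate}
\item We replace \eqref{eq:minh} by the {\it optimal} upper bound in terms of $A-B$ (Theorem \ref{thm:PS}). In particular, its right side can be replaced by $\|A-B\|_{\HS}^2/\ep$.
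\item We give upper and lower bounds whose ratio is at most $2$ for all $A$, $B$ and $\ep\ge0$ (Theorem \ref{thm:two}). The sufficient condition of \cite{Minh21} is thus {\it necessary and sufficient} (Corollary \ref{cor:iff}).
\item We characterize Sinkhorn convergence for {\it log-concave} measures on Hilbert space, and for measures with uniformly integrable second moments (Theorem \ref{thm:general}).
\item We obtain the rate $n^{-1}$ in the RKHS setting and rates for the exact kernel Wasserstein distance in infinite dimensions (Theorem \ref{thm:kernel}). For Gaussian samples we prove {\it matching upper and lower bounds} (Theorem \ref{thm:exact}).
\end{enumerate}

\section{Background and previous work}

Let $\Hc$ be a real separable Hilbert space, of finite or infinite dimension, and let $\Ptwo(\Hc)$ be the set of Borel probability measures on $\Hc$ with finite second moment. For $\mu,\nu\in\Ptwo(\Hc)$ and $\ep>0$, put
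\begin{align*}
\OT^\ep(\mu,\nu)&=\min_{\gamma}\left\{\int\|x-y\|^2d\gamma+\ep\,\KL(\gamma\|\mu\otimes\nu)\right\},\\
\Srm^\ep(\mu,\nu)&=\OT^\ep(\mu,\nu)-\tfrac12\OT^\ep(\mu,\mu)-\tfrac12\OT^\ep(\nu,\nu),
\end{align*}
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. We set $\Srm^0=\W_2^2$. If $m_\mu,m_\nu$ are the means and $\bar\mu,\bar\nu$ the centered measures, then expanding the cost gives
\begin{equation}\label{eq:means}
\Srm^\ep(\mu,\nu)=\|m_\mu-m_\nu\|^2+\Srm^\ep(\bar\mu,\bar\nu).
\end{equation}

{\bf Notation}. The operator, Hilbert-Schmidt and trace norms are denoted by $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\tr}$. The set of self-adjoint, positive, trace class operators is $\Cov$. Throughout,
\[
\eta=\ep/4,\qquad \Srm^\ep(A,B)=\Srm^\ep[\Nc(0,A),\Nc(0,B)],\qquad 0/0=0.
\]

{\bf The Gaussian formula}. The closed form of \cite{JMPC,MGM} on $\R^d$ and of \cite{Minh20} on $\Hc$ (see \cite[Theorem 1]{Minh21}) reads
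\begin{equation}\label{eq:closed}
\Srm^\ep(A,B)=\tfrac12\Tr F(A^2)+\tfrac12\Tr F(B^2)-\Tr F(A^{1/2}BA^{1/2}),
\end{equation}
where
\begin{equation}\label{eq:F}
F(x)=2\big(\sqrt{\eta^2+x}-\eta\big)-2\eta\log\frac{\eta+\sqrt{\eta^2+x}}{2\eta}
=\int_0^x\frac{dz}{\eta+\sqrt{\eta^2+z}}.
\end{equation}
For $\ep=0$, \eqref{eq:closed} holds with $F(x)=2\sqrt x$ \cite{Gelbrich}, and $\Srm^\ep(A,B)\to\Srm^0(A,B)$ as $\ep\to0$ by monotone convergence. For each $\ep\ge0$, the function $\Srm^\ep(A,B)$ is jointly continuous in the trace norm \cite[Proposition 1 and Theorem 5]{Minh21}.

\section{Sharp bounds and convergence in Sinkhorn divergence}

The Powers--St{\o}rmer inequality \cite{PS} implies $\Srm^0(A,B)\le\|A-B\|_{\tr}$, see \cite[Proposition 1]{Minh21}. Our first result contains both this bound and \eqref{eq:minh}.

\begin{theorem}[\textbf{Entropic Powers--St{\o}rmer inequality}]\label{thm:PS}
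Let $\ep\ge0$ and $A,B\in\Cov$. Then
\begin{equation}\label{eq:PS}
\Srm^\ep(A,B)\le\Srm^\ep(|A-B|,0)=\tfrac12\Tr F\big((A-B)^2\big),
\end{equation}
with equality whenever $AB=0$. In particular, if $\ep>0$ and $(h_k)$ are the eigenvalues of $A-B$,
\begin{equation}\label{eq:quad}
\Srm^\ep(A,B)\le\sum_k\min\Big\{|h_k|,\frac{h_k^2}{\ep}\Big\}\le\frac1\ep\|A-B\|_{\HS}^2.
\end{equation}
The constant $1/\ep$ cannot be decreased.
\end{theorem}

Every self-adjoint trace class operator is of the form $A-B$ with $A,B\in\Cov$ and $AB=0$. Hence the right side of \eqref{eq:PS} is the exact maximum of the divergence over all pairs with a given difference. Since $\|A-B\|_{\HS}\le\|A\|_{\HS}+\|B\|_{\HS}$, the bound \eqref{eq:quad} is always at most one third of \eqref{eq:minh}, and their ratio tends to zero as $B\to A\neq0$.

To estimate the divergence from both sides, we take into account the relative position of the two operators. Let $(u_i)$ and $(v_j)$ be orthonormal bases of $\Hc$ with $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. Put $p_{ij}=\la u_i,v_j\ra^2$, as in the construction of Nussbaum and Szko{\l}a \cite{NS}. Since $\la u_i,(A-B)v_j\ra=(a_i-b_j)\la u_i,v_j\ra$, we have $\|A-B\|^2_{\HS}=\sum_{i,j}p_{ij}(a_i-b_j)^2$. Define
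\[
\Delta_\ep(A,B)=\sum_{i,j}p_{ij}\frac{(a_i-b_j)^2}{a_i+b_j+\ep/2}.
\]

\begin{theorem}[\textbf{Two-sided bounds}]\label{thm:two}
Let $\ep\ge0$ and $A,B\in\Cov$. With $\alpha_i=(a_i^2+\eta^2)^{1/2}$ and $\beta_j=(b_j^2+\eta^2)^{1/2}$,
\begin{equation}\label{eq:two}
\sum_{i,j}\frac{p_{ij}(a_i-b_j)^2}{2(\alpha_i+\beta_j)}\le\Srm^\ep(A,B)\le
\sum_{i,j}\frac{p_{ij}(a_i-b_j)^2}{\alpha_i+\beta_j+2\min\{\alpha_i,\beta_j\}}.
\end{equation}
In particular,
\begin{equation}\label{eq:Delta}
\tfrac12\Delta_\ep(A,B)\le\Srm^\ep(A,B)\le\Delta_\ep(A,B),
\end{equation}
and for each $\ep\ge0$ both constants in \eqref{eq:Delta} are optimal.
\end{theorem}

\begin{corollary}[\textbf{Characterization of convergence for Gaussian measures}]\label{cor:iff}
For $\ep\ge0$ and $A,B\in\Cov$, let $\varrho_\ep(A,B)=\|(A+\eta I)^{1/2}-(B+\eta I)^{1/2}\|_{\HS}$. Then
\begin{gather}
\tfrac12\varrho_\ep(A,B)^2\le\Srm^\ep(A,B)\le2\varrho_\ep(A,B)^2,\label{eq:metric}\\
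\|A-B\|_{\HS}\le2\Srm^\ep(A,B)+\sqrt{(\ep+4\|A\|)\,\Srm^\ep(A,B)}.\label{eq:inverse}
\end{gather}
Consequently, for every $\ep>0$,
\[
\Srm^\ep[\Nc(m_N,A_N),\Nc(m,A)]\to0\iff\|m_N-m\|\to0\ \text{ and }\ \|A_N-A\|_{\HS}\to0.
\]
\end{corollary}

{\bf Discussion of results}. On $\R^d$, the left side of \eqref{eq:two} agrees to second order at $A=B$ with the metric tensor of \cite[Theorem 3.1]{BLZ}. It thus turns that expansion into a global inequality with no loss in the constant. The function $\sqrt{\Srm^\ep}$ violates the triangle inequality \cite{LLMST}, but by \eqref{eq:metric} it stays within a factor $\sqrt2$ of a Hilbertian metric on Gaussian measures. The case $\ep=0$ of \eqref{eq:metric} is a classical property of the Bures distance.

For $A_N=N^{-1/2}\sum_{k\le N}e_k\otimes e_k$, with $(e_k)$ orthonormal, we have $\|A_N\|_{\HS}=1$ and $\Srm^\ep(A_N,0)=\frac N2F(1/N)\to1/\ep$, so \eqref{eq:quad} is attained in the limit. This is an example from \cite{Minh21}, where the limit $\frac\ep{16}(\frac4\ep)^2$ is misprinted as $4/\ep$.

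{\bf Beyond Gaussian measures}. Call a measure on $\Hc$ {\it log-concave} if its image under every continuous linear map into a Euclidean space is log-concave. The Hilbert-Schmidt norm governs Sinkhorn convergence for this whole class, although no closed form is available.

\begin{theorem}[\textbf{Characterization of convergence for non-Gaussian measures}]\label{thm:general}
Let $\ep>0$. Let $\mu_N,\mu\in\Ptwo(\Hc)$ have means $m_N,m$ and covariance operators $A_N,A$. Consider the statements
\begin{enumerate}
\item[(a)] $\Srm^\ep(\mu_N,\mu)\to0$;
\item[(b)] $\|m_N-m\|\to0$, $\|A_N-A\|_{\HS}\to0$, and $\int e^{\mathrm i\la h,x\ra}d\mu_N\to\int e^{\mathrm i\la h,x\ra}d\mu$ for all $h\in\Hc$.
\end{enumerate}
Then (a) always implies (b). Conversely, (b) implies (a) if all $\mu_N$ are log-concave, or if
\begin{equation}\label{eq:UI}
\lim_{L\to\infty}\sup_N\int_{\|x\|>L}\|x\|^2d\mu_N=0.
\end{equation}
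If $\dim(\Hc)=\infty$, then (b) does not imply (a) in general, even when $\sup_N\Tr(A_N)<\infty$.
\end{theorem}

In the log-concave case no bound on $\Tr(A_N)$ is required. On $\R^d$, (b) is equivalent to $\W_2$ convergence and implies \eqref{eq:UI}, so Sinkhorn and Wasserstein convergence coincide on all of $\Ptwo(\R^d)$. On the unit ball of an infinite-dimensional space, the theorem shows that the uniform measures on $\{\pm e_1,\dots,\pm e_N\}$ converge to $\delta_0$ in $\Srm^\ep$, although they do not converge weakly.

\section{The RKHS setting: sample complexity}

Let $K$ be a continuous positive definite kernel on a Polish space $\mathcal X$, with RKHS $\Hc_K$ and feature map $\Phi(x)=K(x,\cdot)$. Let $x_1,\dots,x_n$, $n\ge2$, be independent samples from a Borel probability measure $\rho$ with $\int K(x,x)^2d\rho<\infty$. Denote by $m$ and $C$ the mean and covariance operator of $\Phi(x_1)$, and by $(\lambda_j)$ the eigenvalues of $C$. As in \cite{Minh21}, their empirical versions are
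\[
m_n=\frac1n\sum_{l=1}^n\Phi(x_l),\qquad C_n=\frac1n\sum_{l=1}^n(\Phi(x_l)-m_n)\otimes(\Phi(x_l)-m_n).
\]
By \eqref{eq:means}, the expected kernel Gaussian-Sinkhorn divergence is
\[
\E\,\Srm^\ep[\Nc(m_n,C_n),\Nc(m,C)]=\frac{\Tr(C)}n+R_n^\ep,\qquad R_n^\ep=\E\,\Srm^\ep(C,C_n),
\]
so it remains to estimate $R_n^\ep$. We use the {\it effective dimension} $d_C(t)=\sum_j\lambda_j/(\lambda_j+t)$, $t\ge0$, familiar from kernel ridge regression \cite{CDV}.

\subsection{General and bounded kernels}

\begin{theorem}[\textbf{Fast rates for empirical Gaussian measures on RKHS}]\label{thm:kernel}
If $\int K(x,x)^2d\rho\le\kappa^4$, then
\begin{equation}\label{eq:k1}
R_n^\ep\le\frac{17\kappa^4}{n\ep},\qquad\ep>0.
\end{equation}
If $\sup_xK(x,x)\le\kappa^2$, then for all $\ep\ge0$,
\begin{equation}\label{eq:k2}
R_n^\ep\le\frac{5\kappa^2}{n}\,d_C(\ep/2)\qquad\text{and}\qquad
R_n^\ep\le8\sum_j\min\Big\{\lambda_j,\frac{5\kappa^2}n\Big\}.
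\end{equation}
\end{theorem}

The hypothesis of \eqref{eq:k1} is the one under which the rate $n^{-1/2}$ was obtained in \cite{Minh21}. The last bound applies to the exact kernel Wasserstein distance with $\dim(\Hc_K)=\infty$. For example, it gives $R_n^0=O(n^{-1+1/q})$ if $\lambda_j=O(j^{-q})$ with $q>1$.

\subsection{Gaussian samples and the exact Wasserstein distance}

\begin{theorem}[\textbf{Exact order of the error for Gaussian samples}]\label{thm:exact}
Let $\mathcal X=\Hc$, $K(x,y)=\la x,y\ra$ and $\rho=\Nc(m,C)$. For $n\ge2$ and $\ep\ge0$, put
\[
\tau_n=\min\{t\ge0:d_C(t)\le n\},\qquad\theta=\max\{\ep/2,\tau_n\},\qquad
r_n^\ep=\frac1n\sum_{i,j}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j+\theta}.
\]
Then
\[
\tfrac1{36}\,r_n^\ep\le R_n^\ep\le48\,r_n^\ep.
\]
\end{theorem}

{\bf Discussion of results}. Theorem \ref{thm:exact} is a counterpart, for $\Srm^\ep$ and $\W_2$, of the two-sided operator norm bound of Koltchinskii and Lounici \cite{KL}. It shows that regularization with $\ep\le2\tau_n$ does not change the order of the error. If $C$ has $n$ nonzero eigenvalues, all equal to $1/n$, then $r_n^\ep=2/(4+n\ep)$. The order $1/(n\ep)$ in \eqref{eq:k1} is therefore optimal.

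If $\lambda_j\asymp j^{-q}$ with $q>1$, then $\tau_n\asymp n^{-q}$ and $nr_n^0\asymp\sum_j\lambda_j\min\{j,n\}$. Thus
\[
\E\,\W_2^2[\Nc(m_n,C_n),\Nc(m,C)]\asymp
\begin{cases}n^{1-q},&1<q<2,\\ n^{-1}\log n,&q=2,\\ n^{-1},&q>2.\end{cases}
\]
The middle case includes Brownian motion in $L^2[0,1]$.

\section{Proofs of main results}

\subsection{Proofs for the Gaussian setting}

In Lemmas \ref{lem:int}--\ref{lem:test}, $\ep>0$ and $A,B$ are positive semidefinite $d\times d$ matrices. Define
\[
L(A,B)=\log\det(I+AB),\qquad D(A,B)=L(A,A)+L(B,B)-2L(A,B).
\]
Both functions are symmetric and continuous. We first write $\Srm^\ep$ as a positive mixture of rescaled copies of $D$, and then estimate $D$.

\begin{lemma}\label{lem:int}
With $t=t(u)=\sqrt{u^2+\eta^2}$,
\[
F(x)=\frac2\pi\int_0^\infty\log\Big(1+\frac x{t^2}\Big)\frac{u^2}{t^2}\,du,\qquad
\Srm^\ep(A,B)=\frac1\pi\int_0^\infty D\Big(\frac At,\frac Bt\Big)\frac{u^2}{t^2}\,du.
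\]
\end{lemma}
\begin{proof}
For $\alpha,\beta>0$, partial fractions give
\begin{equation}\label{eq:elem}
\int_0^\infty\frac{u^2\,du}{(u^2+\alpha^2)(u^2+\beta^2)}=\frac{\pi}{2(\alpha+\beta)}.
\end{equation}
The two sides of the first formula vanish at $x=0$. They have the same derivative, by \eqref{eq:F} and \eqref{eq:elem} with $\alpha=\sqrt{\eta^2+x}$ and $\beta=\eta$. The second formula follows from the first and \eqref{eq:closed}.
\end{proof}

\begin{lemma}[\textbf{Determinant inequalities}]\label{lem:det}
We have
\begin{align}
D(A,B)&\ge\sum_{i,j}p_{ij}\frac{(a_i-b_j)^2}{(1+a_i^2)(1+b_j^2)},\label{eq:d1}\\
D(A,B)&\le\sum_{i,j}p_{ij}D(a_i,b_j),\label{eq:d2}\\
D(A,B)&\le\log\det\big(I+(A-B)^2\big).\label{eq:d3}
\end{align}
\end{lemma}
\begin{proof}
Adding $\delta I$ to both matrices and letting $\delta\to0$, we may assume that they are invertible. Put $H=B-A$, $G=(I+A^2)^{-1}$ and $M=G^{1/2}(I+AB)$. The matrix $M$ is invertible. Since $G$ commutes with $A$, expanding the products gives
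\begin{equation}\label{eq:id}
I+B^2=M^*M+HGH,\qquad D(A,B)=\log\det(I+B^2)-\log\det(M^*M).
\end{equation}

(i) Let $Y=(I+B^2)^{-1/2}HGH(I+B^2)^{-1/2}$. By \eqref{eq:id}, $0\le Y<I$ and
\[
D(A,B)=-\log\det(I-Y)\ge\Tr Y=\|G^{1/2}H(I+B^2)^{-1/2}\|_{\HS}^2.
\]
Computing this norm in the bases $(u_i)$ and $(v_j)$ gives \eqref{eq:d1}.

(ii) For $r>0$, the Golden--Thompson inequality \cite{Simon} gives
\[
\Tr e^{-r(A^{-1}+B)}\le\Tr\big(e^{-rA^{-1}}e^{-rB}\big)=\sum_{i,j}p_{ij}e^{-r(1/a_i+b_j)}.
\]
The matrix $(p_{ij})$ is doubly stochastic and $\log x=\int_0^\infty(e^{-r}-e^{-rx})\,dr/r$. Hence
\[
\log\det(A^{-1}+B)\ge\sum_{i,j}p_{ij}\log(1/a_i+b_j).
\]
Adding $\log\det A=\sum p_{ij}\log a_i$ gives $L(A,B)\ge\sum p_{ij}\log(1+a_ib_j)$. Since $L(A,A)=\sum p_{ij}\log(1+a_i^2)$ and $L(B,B)=\sum p_{ij}\log(1+b_j^2)$, this proves \eqref{eq:d2}.

(iii) We first prove \eqref{eq:d3} when $H\ge0$. By continuity we may assume that $H$ is invertible. Let $T=G^{1/2}HM^{-1}$. By \eqref{eq:id}, $I+B^2=M^*(I+T^*T)M$, so $D(A,B)=\log\det(I+T^*T)$. From $I+AB=G^{-1}+AH$ we get
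\[
T^{-1}=G^{1/2}(G^{-1}+AH)H^{-1}G^{-1/2}=G^{-1/2}H^{-1}G^{-1/2}+A.
\]
Thus $T$ is symmetric and $0<T\le G^{1/2}HG^{1/2}$. The last matrix has the same eigenvalues as $H^{1/2}GH^{1/2}\le H$. By the min-max principle, the ordered eigenvalues of $T$ are bounded by those of $H$. Therefore $D(A,B)\le\log\det(I+H^2)$.

In general, write $H=H_+-H_-$ for the positive and negative parts, and let $U=A+H_+=B+H_-$. This common majorant is also used in Ozawa's proof of the generalized Powers--St{\o}rmer inequality, see \cite{Ogata}. For any positive definite $Y$,
\[
L(U,Y)-L(A,Y)=\int_0^1\Tr\big[H_+(Y^{-1}+A+rH_+)^{-1}\big]dr,
\]
which is nondecreasing in $Y$. As $U\ge B$, it follows that
\[
D(A,U)+D(B,U)-D(A,B)=2[L(U,U)-L(A,U)]-2[L(U,B)-L(A,B)]\ge0.
\]
By the ordered case,
\[
D(A,B)\le\log\det(I+H_+^2)+\log\det(I+H_-^2)=\log\det(I+H^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $a\ge b\ge0$ be numbers, $\alpha=\sqrt{a^2+\eta^2}$ and $\beta=\sqrt{b^2+\eta^2}$. Then
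$\Srm^\ep(a,b)\le(a-b)^2/(\alpha+3\beta)$.
\end{lemma}
\begin{proof}
Assume $a>b$. Since $zF'(z)=\sqrt{z+\eta^2}-\eta$, we have $\partial_x\partial_y[F(xy)]=\frac12(xy+\eta^2)^{-1/2}$. Hence
\[
\Srm^\ep(a,b)=\frac14\int_b^a\!\!\int_b^a\frac{dx\,dy}{\sqrt{xy+\eta^2}}.
\]
Write $x=b+(a-b)p$ and $y=b+(a-b)q$ with $p,q\in[0,1]$. From $p+q\ge2pq$ we get $xy+\eta^2\ge\beta^2+(\alpha^2-\beta^2)pq$. Integrating in $q$, and then substituting $r^2=\beta^2+(\alpha^2-\beta^2)p$,
\[
\frac{\Srm^\ep(a,b)}{(a-b)^2}\le\frac12\int_0^1\frac{dp}{\beta+\sqrt{\beta^2+(\alpha^2-\beta^2)p}}
=\frac1{\alpha^2-\beta^2}\int_\beta^\alpha\frac{r\,dr}{\beta+r}\le\frac1{\alpha+3\beta}.
\]
The last step is Jensen's inequality for the concave function $r/(\beta+r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:PS} and \ref{thm:two}}]
(i) Let $\Hc=\R^d$ and $\ep>0$. Apply Lemma \ref{lem:det} to $A/t$ and $B/t$, and integrate as in Lemma \ref{lem:int}. Inequality \eqref{eq:d3} gives \eqref{eq:PS}. Inequality \eqref{eq:d2} gives $\Srm^\ep(A,B)\le\sum p_{ij}\Srm^\ep(a_i,b_j)$, so the upper bound in \eqref{eq:two} follows from Lemma \ref{lem:scalar}. Inequality \eqref{eq:d1} gives
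\[
\Srm^\ep(A,B)\ge\sum_{i,j}\frac{p_{ij}(a_i-b_j)^2}{\pi}\int_0^\infty\frac{u^2\,du}{(u^2+\alpha_i^2)(u^2+\beta_j^2)},
\]
which by \eqref{eq:elem} is the lower bound in \eqref{eq:two}. The case $\ep=0$ follows by letting $\ep\to0$.

(ii) For general $\Hc$, let $A_k=\sum_{i\le k}a_iu_i\otimes u_i$ and $B_k=\sum_{j\le k}b_jv_j\otimes v_j$. These operators are supported on a common finite-dimensional subspace and converge to $A,B$ in trace norm. Each sum in \eqref{eq:two} has the form $\sum p_{ij}g(a_i,b_j)$ with $0\le g(a,b)\le a+b$. Grouping equal eigenvalues shows that it does not depend on the choice of eigenbases. Since $g(0,0)=0$, the common kernel of the two operators does not contribute. Hence (i) applies to $A_k,B_k$.

Now let $k\to\infty$. We have $\Srm^\ep(A_k,B_k)\to\Srm^\ep(A,B)$. The sums in \eqref{eq:two} converge by dominated convergence, as $\sum p_{ij}(a_i+b_j)=\Tr A+\Tr B$. The right side of \eqref{eq:PS} converges because $h\mapsto\frac12F(h^2)$ is $1$-Lipschitz and singular values satisfy $\sum_j|s_j(X)-s_j(Y)|\le\|X-Y\|_{\tr}$ \cite{Simon}.

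(iii) If $AB=0$, then $A^{1/2}BA^{1/2}=0$ and $F((A-B)^2)=F(A^2)+F(B^2)$, so \eqref{eq:PS} is an equality. The bound $F'(z)\le\min\{z^{-1/2},2/\ep\}$ gives \eqref{eq:quad}. The inequalities
\[
\alpha_i+\beta_j\le a_i+b_j+2\eta\le\alpha_i+\beta_j+2\min\{\alpha_i,\beta_j\}
\]
give \eqref{eq:Delta}.

Optimality of the constants is already seen in dimension one. For $\ep>0$, $\Srm^\ep(a,0)=\frac12F(a^2)$ is asymptotic to $a^2/\ep$ as $a\to0$ and to $a$ as $a\to\infty$, while $\Delta_\ep(a,0)=a^2/(a+\ep/2)$. For $\ep=0$, the ratio $\Srm^0(a,b)/\Delta_0(a,b)=(a+b)/(\sqrt a+\sqrt b)^2$ equals $1$ at $b=0$ and tends to $\frac12$ as $b\to a>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:iff}}]
We have
\[
\varrho_\ep(A,B)^2=\sum_{i,j}\frac{p_{ij}(a_i-b_j)^2}{(\sqrt{a_i+\eta}+\sqrt{b_j+\eta})^2}.
\]
Thus $\frac12\Delta_\ep\le\varrho_\ep^2\le\Delta_\ep$, and \eqref{eq:metric} follows from \eqref{eq:Delta}. Let $\delta=\|A-B\|_{\HS}$. By \eqref{eq:Delta} and $\|B\|\le\|A\|+\delta$,
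\[
\delta^2\le(\ep+2\|A\|+2\|B\|)\,\Srm^\ep(A,B)\le(\ep+4\|A\|+2\delta)\,\Srm^\ep(A,B).
\]
Solving for $\delta$ gives \eqref{eq:inverse}. The equivalence follows from \eqref{eq:means}, \eqref{eq:quad} and \eqref{eq:inverse}.
\end{proof}

The remaining proofs use a bounded test matrix. It is built from the Gaussian optimal transport map, whose eigenbasis is the measurement of Fuchs and Caves \cite{FC}.

\begin{lemma}\label{lem:test}
There is a symmetric matrix $Z$ with $\|Z\|\le1$ such that $w=\Tr[Z(B-A)]$ satisfies
\[
\Srm^\ep(A,B)\le2w,\qquad\Tr[Z^2(A+B+2\eta I)]\le w.
\]
\end{lemma}
\begin{proof}
Let $A'=A+\eta I$, $B'=B+\eta I$ and $T=A'^{-1/2}(A'^{1/2}B'A'^{1/2})^{1/2}A'^{-1/2}$. Then $T>0$ and $TA'T=B'$. Put $Z=(T-I)(T+I)^{-1}$. We have
\[
w=\Tr[Z(T^2-I)A']=\Tr[(T-I)^2A']=\Srm^0(A',B').
\]
Applying \eqref{eq:Delta} twice, $2w\ge\Delta_0(A',B')=\Delta_\ep(A,B)\ge\Srm^\ep(A,B)$. Finally, $\Tr[Z^2(A'+B')]=\Tr[Z^2(I+T^2)A']\le w$, because $Z^2(I+T^2)\le(T-I)^2$.
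\end{proof}

\subsection{Proofs for the non-Gaussian setting}

We use the following known facts, along with the data processing inequality for $\KL$.
\begin{enumerate}
\item[(F1)] (Donsker--Varadhan) If $\gamma,\sigma$ are probability measures and $\psi\in L^1(\gamma)$, then $\int\psi\,d\gamma\le\KL(\gamma\|\sigma)+\log\int e^\psi d\sigma$.
\item[(F2)] Let $\kk(x,y)=e^{-\|x-y\|^2/\ep}$. For $\mu\in\Ptwo(\Hc)$ there is $f_\mu\in L^1(\mu)$ such that, with $\tilde\mu=e^{f_\mu/\ep}\mu$, the measure $\kk\cdot(\tilde\mu\otimes\tilde\mu)$ has both marginals equal to $\mu$, and $\OT^\ep(\mu,\mu)=2\int f_\mu d\mu$. This is the existence of integrable Schr\"odinger potentials for an integrable cost \cite{NW}. The two potentials can be taken equal by symmetry and uniqueness of the optimal coupling.
\item[(F3)] There is an absolute constant $c_1$ such that every log-concave random vector $V$ in $\R^d$ with mean zero and identity covariance satisfies $\E\exp(|\la e,V\ra|/c_1)\le2$ for all unit vectors $e$ (Borell \cite{Borell}), and $\bP(\|V\|\ge c_1r)\le e^{-r}$ for all $r\ge\sqrt d$ (Paouris \cite{Paouris}).
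\end{enumerate}

Let $\phi$ be a feature map of $\kk$, that is, a map into a Hilbert space with $\la\phi(x),\phi(y)\ra=\kk(x,y)$. For bounded measurable $g:\Hc\to\R$, define
\[
J^\phi_\mu g=\lim_{r\to\infty}\int_{\{f_\mu\le r\}}g(x)\phi(x)\,d\tilde\mu(x).
\]
Since $\iint\kk\,d\tilde\mu\,d\tilde\mu=1$, dominated convergence shows that the limit exists in norm, and that
\begin{equation}\label{eq:J}
\|J^\phi_\mu g\|\le\|g\|_\infty,\qquad\la J^\phi_\mu g,J^\phi_\mu1\ra=\int g\,d\mu.
\end{equation}
In particular, $J^\phi_\mu1$ is a unit vector.

The first inequality below is a version of the kernel lower bounds in \cite{Feydy,Sejourne}. The second is analogous to Gelbrich's bound for $\W_2$ \cite{Gelbrich}.

\begin{lemma}\label{lem:lower}
Let $\ep>0$ and let $\mu,\nu\in\Ptwo(\Hc)$ be centered, with covariance operators $A,B$. Then
\[
\Srm^\ep(\mu,\nu)\ge-\ep\log\la J^\phi_\mu1,J^\phi_\nu1\ra\ge0,\qquad
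\Srm^\ep(\mu,\nu)\ge\tfrac18\Srm^\ep(A,B).
\]
\end{lemma}
\begin{proof}
For a self-adjoint $Z$ of finite rank with $\|Z\|\le\frac12$, put
\[
\kk_Z(x,y)=\det(I-Z^2)^{1/4}\exp\big(-\|(I+Z)^{1/2}x-(I-Z)^{1/2}y\|^2/\ep\big).
\]
Let $\gamma$ be optimal for $\OT^\ep(\mu,\nu)$. By (F2), and (F1) with $\psi=(f_\mu(x)+f_\nu(y))/\ep+\log\kk_Z$,
\begin{equation}\label{eq:DV}
\Srm^\ep(\mu,\nu)\ge\int\big[\|x-y\|^2+\ep\log\kk_Z\big]d\gamma-\ep\log\iint\kk_Z\,d\tilde\mu\,d\tilde\nu.
\end{equation}
For $Z=0$ this is the first claim.

For general $Z$, write $x=x'+x''$ with $x'\in\operatorname{ran}Z$ and $x''\in\ker Z$. Let $q_\pm(x')$ be the density of $\Nc\big((I\pm Z)^{1/2}x',\frac\ep8(I\pm Z)\big)$ on $\operatorname{ran}Z$, and set $\phi_\pm(x)=\sqrt{q_\pm(x')}\otimes\phi(x'')$, the first factor being in $L^2(\operatorname{ran}Z)$. Two Gaussian densities $q_1,q_2$ with covariances $\Sigma_1,\Sigma_2$ and difference of means $\delta$ satisfy
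\[
\int\sqrt{q_1q_2}=\frac{\det(\Sigma_1\Sigma_2)^{1/4}}{\det(\Sigma)^{1/2}}\,e^{-\la\delta,\Sigma^{-1}\delta\ra/8},\qquad\Sigma=\frac{\Sigma_1+\Sigma_2}2.
\]
Hence $\phi_+$ and $\phi_-$ are both feature maps of $\kk$, and $\la\phi_+(x),\phi_-(y)\ra=\kk_Z(x,y)$. By monotone convergence,
\[
\iint\kk_Z\,d\tilde\mu\,d\tilde\nu=\la J^{\phi_+}_\mu1,J^{\phi_-}_\nu1\ra\le1.
\]
Let $Y=I-(I-Z^2)^{1/2}$, so that $0\le Y\le Z^2$. The first integrand in \eqref{eq:DV} equals
\[
\la y,Zy\ra-\la x,Zx\ra-2\la x,Yy\ra+\eta\log\det(I-Z^2).
\]
Using $2\la x,Yy\ra\le\la x,Z^2x\ra+\la y,Z^2y\ra$ and $\log\det(I-Z^2)\ge-2\Tr Z^2$, we get
\[
\Srm^\ep(\mu,\nu)\ge\Tr[Z(B-A)]-\Tr[Z^2(A+B+2\eta I)].
\]
Let $P$ be an orthogonal projection of finite rank. Take for $Z$ one half of the matrix that Lemma \ref{lem:test} provides for $PAP,PBP$ on the range of $P$, extended by zero. Then
\[
\Srm^\ep(\mu,\nu)\ge\frac w2-\frac w4\ge\frac18\Srm^\ep(PAP,PBP).
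\]
As $P$ increases to $I$, the compressions converge in trace norm, which proves the second claim.
\end{proof}

For centered $\mu,\nu\in\Ptwo(\Hc)$ and $t>0$, define
\[
\Gamma_t(\mu,\nu)=\sup_\gamma\Big\{\int\la x,y\ra d\gamma-t\,\KL(\gamma\|\mu\otimes\nu)\Big\},\qquad\Gamma_t(\mu)=\Gamma_t(\mu,\mu),
\]
with the supremum taken over couplings. Write $M(\nu)^2=\int\|y\|^2d\nu$. Then $0\le\Gamma_t(\mu,\nu)\le M(\mu)M(\nu)$. The function $t\mapsto\Gamma_t(\mu,\nu)$ is convex, hence continuous on $(0,\infty)$. Moreover,
\begin{gather}
\Gamma_t(\mu)+\Gamma_t(\nu)-2\Gamma_t(\mu,\nu)=\Srm^{2t}(\mu,\nu)\ge0,\label{eq:G1}\\
|\Gamma_t(\mu,\nu)-\Gamma_t(\mu',\nu)|\le\W_2(\mu,\mu')M(\nu).\label{eq:G2}
\end{gather}
The sign in \eqref{eq:G1} comes from Lemma \ref{lem:lower}. For \eqref{eq:G2} we argue as in \cite{EN}. Given a coupling $(X,Y)$ of $\mu$ and $\nu$, draw $X'\sim\mu'$ from $X$ along a $\W_2$-optimal plan, conditionally independently of $Y$. Replacing $X$ by $X'$ does not increase the $\KL$ term, and changes $\E\la X,Y\ra$ by at most $\W_2(\mu,\mu')M(\nu)$.

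The next lemma shows that a component with small Hilbert-Schmidt norm is negligible, even when its trace is not small.

\begin{lemma}\label{lem:tail}
Let $\nu\in\Ptwo(\Hc)$ be centered with covariance operator $B$, and let $s>0$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c_0$ such that $\Gamma_s(\nu)\le c_0\|B\|_{\HS}$ whenever $\nu$ is log-concave and $c_0\|B\|_{\HS}\le s$.
\item[(ii)] For all $L>0$, $\ \Gamma_s(\nu)\le e^{L^2/s}\|B\|_{\HS}+2M(\nu)\big(\int_{\|x\|>L}\|x\|^2d\nu\big)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(X,Y)\sim\gamma$ have both marginals $\nu$, with $\mathcal I=\KL(\gamma\|\nu\otimes\nu)<\infty$.

(i) It suffices to show that $\E\la X,Y\ra\le c_0\|B\|_{\HS}(1+\mathcal I)$. The case $B=0$ is trivial, so by scaling we may assume $\|B\|_{\HS}=1$. Below, $c_2$ and $c_3$ are absolute constants.

For $l\ge0$, let $X_l,Y_l$ be the projections of $X,Y$ onto the spectral subspace of $B$ for $(2^{-l-1},2^{-l}]$, and let $d_l$ be its dimension. We omit the indices with $d_l=0$. Then $X=\sum_lX_l$ almost surely, and $\sum_l4^{-l}d_l\le4$. Fact (F3) applies to $V_l=B^{-1/2}X_l$. Define
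\[
\Omega_l=\{\|V_l\|<c_1(\sqrt{d_l}+2l)\},\qquad\tilde X=\sum_lX_l\mathbf 1_{\Omega_l}.
\]
By (F3), $\bP(\Omega_l^c)\le e^{-2l}\le4^{-l}$. The coordinates of $V_l$ have bounded fourth moments by (F3), so $(\E\|X_l\|^4)^{1/2}\le c_22^{-l}d_l$. H\"older's inequality with exponents $4,4,2$ gives
\[
\E\la X-\tilde X,Y\ra\le\sum_l\E\big[\|X_l\|\|Y_l\|\mathbf 1_{\Omega_l^c}\big]\le c_2\sum_l4^{-l}d_l\le4c_2.
\]
On the other hand, $\tilde X$ is a function of $X$ that always satisfies
\[
\la\tilde X,B\tilde X\ra\le c_1^2\sum_l4^{-l}(\sqrt{d_l}+2l)^2\le c_3^2.
\]
By (F3), $\int\exp(\la h,y\ra/(c_1c_3))\,d\nu(y)\le2$ whenever $\la h,Bh\ra\le c_3^2$. So (F1) with $\sigma=\nu\otimes\nu$ gives $\E\la\tilde X,Y\ra\le c_1c_3(\mathcal I+\log2)$. Adding the two estimates proves (i).

(ii) Let $\psi(x,y)=|\la x,y\ra|\mathbf 1_{\|x\|\le L}\mathbf 1_{\|y\|\le L}$. By Cauchy--Schwarz, $\E\la X,Y\ra-\E\psi(X,Y)$ is at most the second term of the bound. By (F1) and $0\le\psi\le L^2$,
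\[
\E\psi(X,Y)-s\mathcal I\le s\iint(e^{\psi/s}-1)\,d\nu\,d\nu\le e^{L^2/s}\iint|\la x,y\ra|\,d\nu\,d\nu\le e^{L^2/s}\|B\|_{\HS},
\]
since $\iint\la x,y\ra^2d\nu\,d\nu=\|B\|_{\HS}^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:general}}]
By \eqref{eq:means} and Lemma \ref{lem:lower}, (a) implies $m_N\to m$. When $m_N\to m$, centering does not affect (a), (b), log-concavity or \eqref{eq:UI}. We therefore assume that all measures are centered.

{\it (a) implies (b)}. Lemma \ref{lem:lower} and \eqref{eq:inverse} give $\|A_N-A\|_{\HS}\to0$. Let $\phi$ be the canonical feature map into the RKHS $\Hc_\kk$ of $\kk$, and drop it from the notation. By Lemma \ref{lem:lower}, the unit vectors $J_{\mu_N}1$ converge to $J_\mu1$ in norm.

Let $g=\cos\la h,\cdot\ra$ or $g=\sin\la h,\cdot\ra$. We claim that $g\,\kk(\cdot,z)\in\Hc_\kk$ for every $z\in\Hc$. With $\omega_j^2=(2/\ep)^j/j!$, the map $x\mapsto e^{-\|x\|^2/\ep}(\omega_jx^{\otimes j})_{j\ge0}$ is a feature map of $\kk$. Hence $\Hc_\kk$ contains every function
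\[
e^{-\|x\|^2/\ep}\sum_j\omega_j\la w_j,x^{\otimes j}\ra,\qquad\sum_j\|w_j\|^2<\infty.
\]
Taking for $w_j$ the real or imaginary parts of $e^{-\|z\|^2/\ep}\omega_j(z+\mathrm i\ep h/2)^{\otimes j}$ proves the claim. It follows that
\[
\la J_{\mu_N}g,\phi(z)\ra=\la J_{\mu_N}1,g\,\kk(\cdot,z)\ra\to\la J_\mu1,g\,\kk(\cdot,z)\ra=\la J_\mu g,\phi(z)\ra.
\]
The vectors $\phi(z)$ span a dense subspace and $\|J_{\mu_N}g\|\le1$, so $J_{\mu_N}g\to J_\mu g$ weakly. By \eqref{eq:J}, $\int g\,d\mu_N=\la J_{\mu_N}g,J_{\mu_N}1\ra\to\int g\,d\mu$.

{\it (b) implies (a) under either hypothesis}. Let $t=\ep/2$ and $0<s<t$. Let $P=P_k$ be the projection onto the first $k$ vectors of an orthonormal basis, and $Q=I-P$. We write $P\mu$, $Q\mu$, $(-Q)\mu$ for the image measures. Splitting the inner product and using data processing, we have for every centered $\nu$
\[
\Gamma_t(\nu)\le\Gamma_{t-s}(P\nu)+\Gamma_s(Q\nu).
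\]
A coupling of $P\mu_N$ and $P\mu$ with density $q$ relative to their product lifts to the coupling $\gamma=q(Px,Py)\,\mu_N\otimes\mu$, which has the same $\KL$ term. By data processing,
\[
\int\la Qx,-Qy\ra d\gamma\le s\,\KL(\gamma\|\mu_N\otimes\mu)+\Gamma_s(Q\mu_N,(-Q)\mu).
\]
Together with \eqref{eq:G1} and $\Gamma_s((-Q)\mu)=\Gamma_s(Q\mu)$, this gives
\[
\Gamma_t(\mu_N,\mu)\ge\Gamma_{t+s}(P\mu_N,P\mu)-\tfrac12\Gamma_s(Q\mu_N)-\tfrac12\Gamma_s(Q\mu).
\]
Therefore
\begin{equation}\label{eq:split}
\Srm^\ep(\mu_N,\mu)\le\Gamma_{t-s}(P\mu_N)+\Gamma_{t-s}(P\mu)-2\Gamma_{t+s}(P\mu_N,P\mu)+2\Gamma_s(Q\mu)+2\Gamma_s(Q\mu_N).
\end{equation}

We let $N\to\infty$ and then $k\to\infty$. By (b) and L\'evy's continuity theorem, $P\mu_N\to P\mu$ weakly and with second moments, hence in $\W_2$. Also $P_k\mu\to\mu$ in $\W_2$. By \eqref{eq:G2}, the sum of the first three terms in \eqref{eq:split} tends to $2\Gamma_{t-s}(\mu)-2\Gamma_{t+s}(\mu)$. The fourth is at most $2\Tr(QAQ)$, which tends to zero. For the fifth, the covariance operator of $Q\mu_N$ satisfies
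\[
\|QA_NQ\|_{\HS}\le\|A_N-A\|_{\HS}+\|QAQ\|_{\HS}.
\]
In the log-concave case, Lemma \ref{lem:tail}(i) thus gives $\lim_k\limsup_N\Gamma_s(Q\mu_N)=0$. Under \eqref{eq:UI}, the same conclusion follows from Lemma \ref{lem:tail}(ii) and $\|Qx\|\le\|x\|$, letting $L\to\infty$ last. Hence
\[
\limsup_N\Srm^\ep(\mu_N,\mu)\le2\Gamma_{t-s}(\mu)-2\Gamma_{t+s}(\mu),
\]
and the right side tends to zero as $s\to0$.

{\it A counterexample}. With $(e_k)$ orthonormal, let $\mu=\delta_0$ and
\[
\mu_N=\Big(1-\frac1N\Big)\delta_0+\frac1{2N^2}\sum_{k=1}^N\big(\delta_{\sqrt Ne_k}+\delta_{-\sqrt Ne_k}\big).
\]
Then $A_N=\frac1N\sum_{k\le N}e_k\otimes e_k$, $\Tr A_N=1$, and (b) holds. The diagonal coupling bounds $\OT^\ep(\mu_N,\mu_N)$ by $\ep$ times the Shannon entropy of $\mu_N$, which is $O(N^{-1}\log N)$. Thus $\Srm^\ep(\mu_N,\delta_0)=1-\frac12\OT^\ep(\mu_N,\mu_N)\to1$.
\end{proof}

\subsection{Proofs for the RKHS setting}

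Since $\Srm^\ep(C,C_n)\le\Tr C+\Tr C_n$, dominated convergence gives $R_n^\ep\to R_n^0$ as $\ep\to0$. The bounds to be proved also pass to this limit, by monotone convergence. We therefore assume $\ep>0$.

\begin{lemma}\label{lem:chi}
Let $A,B\in\Cov$, let $(u_i)$ be an orthonormal basis with $Au_i=a_iu_i$, and let $H_{ij}=\la u_i,(B-A)u_j\ra$. For any set of indices $\Lambda$,
\[
\Srm^\ep(A,B)\le4\sum_{j\in\Lambda}\la u_j,(A+B)u_j\ra+4\sum_{(i,j)\notin\Lambda^2}\frac{H_{ij}^2}{a_i+a_j+\ep/2}.
\]
\end{lemma}
\begin{proof}
Compressing to the span of $u_1,\dots,u_k$ and letting $k\to\infty$, we may assume that the dimension is finite. With $Z$ and $w$ as in Lemma \ref{lem:test},
\[
\tfrac12\Srm^\ep(A,B)\le w\le2\Tr[Z(B-A)]-\Tr[Z^2(A+\eta I)]
=\sum_{i,j}\Big[2Z_{ij}H_{ij}-\frac{a_i+a_j+\ep/2}2Z_{ij}^2\Big].
\]
Let $Q$ be the projection onto the span of $\{u_j\}_{j\in\Lambda}$. Since $\|Z\|\le1$, the terms with $(i,j)\in\Lambda^2$ sum to at most $2\|Q(B-A)Q\|_{\tr}\le2\Tr[Q(A+B)]$. Each other term is at most $2H_{ij}^2/(a_i+a_j+\ep/2)$.
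\end{proof}

From now on, matrix entries refer to an eigenbasis $(u_i)$ of $C$, and $H=C_n-C$. Put $\xi_{li}=\la\Phi(x_l)-m,u_i\ra$ and $M_{ij}=\E\,\xi_{1i}^2\xi_{1j}^2$. Then $\E C_n=(1-\frac1n)C$ and
\[
H_{ij}=\frac{n-1}{n^2}\sum_l(\xi_{li}\xi_{lj}-C_{ij})-\frac1{n^2}\sum_{l\ne l'}\xi_{li}\xi_{l'j}-\frac{C_{ij}}n.
\]
The three terms are orthogonal in $L^2$, so
\begin{equation}\label{eq:second}
\E H_{ij}^2=\frac{(n-1)^2(M_{ij}-C_{ij}^2)+(2n-1)C_{ij}^2+(n-1)\lambda_i\lambda_j}{n^3}\le\frac{M_{ij}+\lambda_i\lambda_j}n.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:kernel}}]
We have $\Tr C\le\kappa^2$ and $\sum_{i,j}M_{ij}=\E\|\Phi(x_1)-m\|^4\le16\kappa^4$. Thus \eqref{eq:k1} follows from \eqref{eq:quad} and \eqref{eq:second}.

For a bounded kernel, $\|\Phi(x_1)-m\|\le2\kappa$, so $\sum_jM_{ij}\le4\kappa^2\lambda_i$. By \eqref{eq:second},
\[
\E\|Hu_i\|^2\le5\kappa^2\lambda_i/n.
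\]
Dropping the eigenvalues of $C_n$ from the denominators in $\Delta_\ep(C,C_n)$ gives $\Srm^\ep(C,C_n)\le\sum_i\|Hu_i\|^2/(\lambda_i+\ep/2)$. This proves the first bound in \eqref{eq:k2}. For the second, apply Lemma \ref{lem:chi} with $\Lambda=\{j:\lambda_j\le5\kappa^2/n\}$. By symmetry in $i$ and $j$,
\[
R_n^\ep\le8\sum_{j\in\Lambda}\lambda_j+8\sum_{i\notin\Lambda}\frac{\E\|Hu_i\|^2}{\lambda_i}\le8\sum_j\min\Big\{\lambda_j,\frac{5\kappa^2}n\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
Write $r=r_n^\ep$.

(i) {\it Upper bound}. Here $M_{ij}\le3\lambda_i\lambda_j$, so $\E H_{ij}^2\le4\lambda_i\lambda_j/n$. If $\theta=\ep/2$, then Lemma \ref{lem:chi} with $\Lambda=\emptyset$ gives $R_n^\ep\le16r$. Otherwise $\theta=\tau_n>0$, and $d_C(\theta)=n$ by continuity. Let $\Lambda=\{j:\lambda_j\le\theta\}$. Then
\[
\sum_{j\in\Lambda}\lambda_j=\frac1n\sum_i\sum_{j\in\Lambda}\frac{\lambda_i\lambda_j}{\lambda_i+\theta}\le2r.
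\]
For $(i,j)\notin\Lambda^2$ we have $\lambda_i+\lambda_j\ge\frac12(\lambda_i+\lambda_j+\theta)$. Lemma \ref{lem:chi} now gives $R_n^\ep\le16r+32r=48r$.

(ii) {\it Lower bound}. Let $Z$ be self-adjoint of finite rank and let $(v_j)$ be an eigenbasis of $C_n$. Apply $h^2/c\ge2zh-cz^2$ to each term of $\Delta_{2\theta}(C,C_n)$, with $h=\la u_i,Hv_j\ra$ and $z=\la u_i,Zv_j\ra$. By \eqref{eq:Delta} and $2\theta\ge\ep$, this gives
\begin{equation}\label{eq:var}
2\Srm^\ep(C,C_n)\ge\Delta_{2\theta}(C,C_n)\ge2\Tr(ZH)-\Tr[Z^2(C+C_n+\theta I)].
\end{equation}

An orthogonal transformation of the sample shows that $C_n$ has the law of $\frac1n\sum_{l=1}^{n-1}y_l\otimes y_l$, with independent $y_l\sim\Nc(0,C)$. Hence $G=C_n-\E C_n$ satisfies
\[
\E G_{ij}^2=\frac{n-1}{n^2}(1+\delta_{ij})\lambda_i\lambda_j,\qquad
\E\,G_{ij}G_{jl}G_{li}=\frac{n-1}{n^3}c_{ijl}\lambda_i\lambda_j\lambda_l,
\]
where $c_{ijl}$ equals $1$, $2$ or $8$ according as $\{i,j,l\}$ has three, two or one elements. Fix $k$. Define $Y_{ij}=G_{ij}/(\lambda_i+\lambda_j+\theta)$ for $i,j\le k$, and $Y_{ij}=0$ otherwise. Let
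\[
V_k=\E\Tr(YG)\ge\frac{n-1}{n^2}\sum_{i,j\le k}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j+\theta}.
\]
Since $\E Y=0$ and $H-G$ is deterministic, $\E\Tr(YH)=V_k$. Next, $C+C_n\le2C+G$ and $\Tr[Y^2(2C+\theta I)]=\Tr(YG)$. Finally,
\[
\E\Tr(Y^2G)\le\frac{8(n-1)}{n^3}\sum_{i,j\le k}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j+\theta}\sum_{l\le k}\frac{\lambda_l}{\lambda_l+\theta}\le\frac{8V_k\,d_C(\theta)}n\le8V_k.
\]
Thus $\E\Tr[Y^2(C+C_n+\theta I)]\le9V_k$. Taking $Z=Y/9$ in \eqref{eq:var} gives
\[
2R_n^\ep\ge\tfrac29V_k-\tfrac9{81}V_k=\tfrac19V_k.
\]
As $n\ge2$, we have $\lim_kV_k\ge r/2$, and so $R_n^\ep\ge r/36$.
\end{proof}

\end{document}
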